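\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\hA}{\mathcal{A}}
\newcommand{\hB}{\mathcal{B}}
\newcommand{\hD}{\mathcal{D}}
\newcommand{\hL}{\mathcal{L}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\hg}{\hat{\mathbf{g}}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vw}{\mathbf{w}}

\title{A Short Convergence Proof for Mixing\\ Sharpness-Aware and Plain Gradient Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-aware minimization (SAM) is often made cheaper by replacing some of its updates with plain empirical risk minimization (ERM) updates. Jiang, Yang, Zhang and Kwok (2023) stated an $O(1/\sqrt T)$ bound for such mixtures, with explicit dependence on the fraction of SAM updates. Their proof combines an imported alignment lemma with a second-moment estimate for the SAM direction. In this paper, we obtain the bound, with smaller constants, by completing one square and applying convexity once. Neither estimate is needed. The printed theorem omits three conditions on which its proof relies: smooth mini-batch losses, a bounded radius, and a schedule independent of the mini-batches. We state these conditions and show that the theorem is false if any one is dropped. For policies that inspect the mini-batch, such as AE-SAM, the same few lines give the bound of SAM itself.
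\end{abstract}

\section{Introduction}

Sharpness-aware minimization (SAM) \citep{foret2021} evaluates the gradient at a perturbed copy of the weights. This often improves generalization, at the price of a second gradient per iteration. A common remedy is to run SAM at some iterations and the ordinary stochastic gradient (ERM) update at the others. SS-SAM \citep{zhao2022} decides by a coin toss. AE-SAM \citep{jiang2023} decides by the norm of the current mini-batch gradient.

The main theorem of \citet[Theorem 3.3]{jiang2023} bounds the smallest expected squared gradient norm along any such mixture. The difficulty is that both SAM gradients use the same mini-batch, so the perturbation is correlated with the noise and the direction is biased. Their proof bounds the inner product of this direction with the true gradient by a lemma of \citet{andriushchenko2022}, bounds its second moment separately, and recombines the two estimates.

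In this paper, we never separate these two quantities. Together they form a single squared norm, and convexity bounds it in terms of the ordinary mini-batch gradient before any expectation is taken. What remains is the textbook calculation for stochastic gradient descent (SGD).

The paper makes three contributions.
(i) We give a self-contained proof of the bound of \citet{jiang2023}, with its full dependence on the fraction of SAM updates and with smaller constants.
\quad (ii) The same proof shows that every switching policy obeys the bound for SAM. This includes AE-SAM, which the original argument does not cover.
\quad (iii) We show that the theorem is false as literally printed, and that none of the three conditions we make explicit can be dropped.

\textbf{Notations.} Boldface letters are vectors and $\|\cdot\|$ is the Euclidean norm. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

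\section{Related Work}
\label{sec:related}

Let $\hD$ be a set of $n$ samples, each with a differentiable loss. Write $\hL(\hB;\vw)$ for the average loss over $\hB$, and $\hL(\vw)=\hL(\hD;\vw)$. At iteration $t$, a mini-batch $\hB_t$ of $b$ independent uniform samples is drawn, independently of the past. Put
\[
\hg_t=\nabla\hL(\vw_t),\qquad
\vg_t=\nabla\hL(\hB_t;\vw_t),\qquad
\vh_t=\nabla\hL(\hB_t;\vw_t+\rho\vg_t).
\]
As in Algorithm 1 and Appendix A of \citet{jiang2023}, the perturbation is not normalized. Starting from a given $\vw_0$, an algorithm $\hA$ chooses $\xi_t=1$ (SAM) or $\xi_t=0$ (ERM) and sets
\[
\vw_{t+1}=\vw_t-\eta\vd_t,\qquad \vd_t=(1-\xi_t)\vg_t+\xi_t\vh_t,\qquad t=0,\dots,T-1.
\]
We write $\zeta=\frac1T\sum_{t<T}\xi_t$ and $\Delta=\hL(\vw_0)-\bE\hL(\vw_T)$. There are finitely many possible trajectories, so all expectations exist.

\textbf{Mixing SAM and ERM.}
\citet{jiang2023} assume that $\hL$ is $\beta$-smooth and that single-sample gradients have variance at most $\sigma^2$. For $\eta=\frac{1}{4\beta\sqrt T}$ and $\rho=T^{-1/4}$, they state that
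\begin{equation}
\min_{0\le t\le T-1}\bE\|\nabla\hL(\vw_t)\|^2
\le \frac{32\beta\Delta}{\sqrt T(7-6\zeta)}
+\frac{(1+\zeta+5\beta^2\zeta)\sigma^2}{b\sqrt T(7-6\zeta)}.
\label{eq:original}
\end{equation}
Their proof relies on three further conditions.
\begin{enumerate}
\item \emph{Mini-batch smoothness.} Their Claim 2 uses $\|\vh_t-\vg_t\|\le\rho\beta\|\vg_t\|$, which does not follow from smoothness of $\hL$.
\item \emph{A bounded radius.} With $a=\beta\eta$ and $r=\beta\rho$, their estimates give a SAM step the descent coefficient $\frac12-(1-a)r-ar^2$. The next line of their proof replaces it by $\frac12-a+r$, in which $r$ has changed sign. The bound \eqref{eq:original} needs a coefficient of at least $\frac18$, and the correct one reaches this only if $r<\frac12$. We allow $r\le\sqrt3/2$.
\item \emph{A schedule independent of the mini-batches.} The indicators $\xi_t$ are taken outside expectations over the samples, and $\zeta$ is treated as a constant.
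\end{enumerate}

\textbf{Convergence of SAM.}
The route through an alignment lemma is that of \citet{andriushchenko2022}, who prove the $O(1/\sqrt T)$ rate for stochastic SAM with smooth individual losses. \citet{oikonomou2025} weaken the noise assumption. \citet{si2023} treat normalized perturbations and construct losses on which SAM is trapped away from stationary points. Our first two counterexamples are in that spirit.

\textbf{SAM as an Inexact Gradient Method.}
Viewing $\vh_t$ as a gradient with relative error $\rho\beta$ is a known idea \citep{khanh2024,oikonomou2026}. The shortest analysis of this kind that we know is that of \citet[Lemma 1 and Theorem 6]{adly2026}. It uses polarization to obtain the descent factor $1-\rho^2\beta^2$ for full-batch SAM. Applied to each realization of $\vd_t$, that argument leaves the error $\bE\|\vd_t-\hg_t\|^2$, which contains the sampling variance and does not vanish as $T$ grows. The descent lemma for biased SGD of \citet{ajalloeian2020} does handle noise, but to apply it one must first bound both the bias and the variance of $\vd_t$. Our argument needs neither bound. Its ingredients are standard: the SGD calculation of \citet{ghadimi2013}, and a weighted Young inequality of the kind used for error feedback \citep{stich2018}. The simplification comes from where that inequality is applied and from its weight.

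\section{Method}

Section \ref{sec:idea} explains the one step that deals with SAM. Section \ref{sec:convergence} states the results.

\subsection{Removing the SAM Direction}
\label{sec:idea}

Let $a=\beta\eta<1$. By smoothness, $2\beta$ times the change in loss is at most $\|\hg_t-a\vd_t\|^2-\|\hg_t\|^2$. The vector in the first norm is a convex combination:
\begin{equation}
\hg_t-a\vd_t=(1-a)\,\frac{\hg_t-a\vg_t}{1-a}+a\,(\vg_t-\vd_t).
\label{eq:split}
\end{equation}
The first part involves only the ERM direction, and $\|\vg_t-\vd_t\|\le\rho\beta\|\vg_t\|$ for either update. Convexity of $\|\cdot\|^2$ therefore eliminates $\vh_t$, while the sampling noise in the first part keeps a coefficient of order $a^2$. This holds for every realization, so correlations between the mini-batch, the perturbation and the policy play no role.

\subsection{Convergence Analysis}
\label{sec:convergence}

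\begin{assumption}[Smoothness]
\label{ass:smooth}
Every mini-batch loss $\hL(\hB;\cdot)$, and hence also $\hL$, is $\beta$-smooth.
\end{assumption}

\begin{assumption}[Bounded variance]
\label{ass:var}
For a uniform sample $i\in\hD$ and every $\vw$, we have $\bE\|\nabla\hL(\{i\};\vw)-\nabla\hL(\vw)\|^2\le\sigma^2$.
\end{assumption}

From Assumption \ref{ass:smooth} we use only the smoothness of $\hL$ and the inequality $\|\vh_t-\vg_t\|\le\rho\beta\|\vg_t\|$. The original proof uses both.

\begin{theorem}
\label{thm:main}
Suppose that Assumptions \ref{ass:smooth} and \ref{ass:var} hold, $\eta=\frac1{4\beta\sqrt T}$, $0\le\rho\le T^{-1/4}$, and $\rho\beta\le\sqrt3/2$.
\begin{enumerate}
\item[(a)] For every fixed schedule $\xi_0,\dots,\xi_{T-1}$,
\begin{equation}
\min_{0\le t\le T-1}\bE\|\nabla\hL(\vw_t)\|^2
\le \frac{32\beta\Delta}{\sqrt T(7-6\zeta)}
+\frac{(1+\zeta/3+4\beta^2\zeta)\sigma^2}{b\sqrt T(7-6\zeta)}.
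\label{eq:main}
\end{equation}
In particular, \eqref{eq:original} holds.
\item[(b)] For every policy, even one in which $\xi_t$ depends on $\hB_t$ and on the past, \eqref{eq:main} holds with $\zeta$ replaced by $1$.
\end{enumerate}
\end{theorem}

The complete proof is in Appendix \ref{app:main}. The choice $\rho=T^{-1/4}$ is admissible as soon as $T\ge16\beta^4/9$. A random schedule independent of the mini-batches, as in SS-SAM, is covered by (a) after conditioning on the schedule. Part (b) establishes the conclusion drawn by \citet{jiang2023}, that AE-SAM converges at the rate of SAM.

For policies that inspect the mini-batch, \eqref{eq:original} can fail (Section \ref{sec:ex-policy}). The following supplement, which is not used for Theorem \ref{thm:main}, shows that for large $T$ only the constants in the noise term need to change.

\begin{proposition}
\label{prop:adaptive}
Suppose that Assumptions \ref{ass:smooth} and \ref{ass:var} hold, $\eta=\frac1{4\beta\sqrt T}$, $\rho=T^{-1/4}$, and $\sqrt T\ge64\beta^2+4$. Then every policy satisfies
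\[
\min_{0\le t\le T-1}\bE\|\nabla\hL(\vw_t)\|^2
\le\frac{32\beta\Delta}{7\sqrt T}+\frac{(2+32\beta^2\,\bE\zeta)\sigma^2}{7b\sqrt T}.
\]
\end{proposition}

\section{Counterexamples}
\label{sec:examples}

Each example below satisfies the printed assumptions of \citet{jiang2023} and two of the three conditions in Section \ref{sec:related}, yet violates \eqref{eq:original}. All are one-dimensional, with $\hL$ bounded below, $b=1$, $\eta=\frac1{4\beta\sqrt T}$ and $\rho=T^{-1/4}$. As before, $r=\rho\beta$.

\subsection{Without Mini-Batch Smoothness}

\textbf{Setup.}
Take two samples with losses $w^2/2\pm\varphi(w)$, where
\[
\varphi'(1-\rho)=1-\rho,\qquad \varphi'(1)=2,\qquad \varphi'(1+3\rho)=-(1+3\rho),
\]
and $\varphi'$ is continuous, affine between these points and constant outside them. Then $\hL(w)=w^2/2$ and $|\varphi'|\le4$, so we may take $\beta=1$ and $\sigma=4$. Start at $w_0=1$ and always use SAM.

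\textbf{Results.}
The two sample gradients at $w_0$ are $3$ and $-1$. The perturbed points are $1+3\rho$ and $1-\rho$, and the respective sample gradients vanish there. The iterate never moves, so \eqref{eq:original} reads $1\le112/\sqrt T$. This is false for all $T>112^2$.

\subsection{Without a Bound on the Radius}
\label{sec:ex-radius}

\textbf{Setup.}
Take one sample, so that $\sigma=0$. Let $\hL(w)=-\beta w^2/2$ for $|w|\le2$, and $\hL(w)=\beta(|w|-4)^2/2-4\beta$ otherwise. This loss is $\beta$-smooth. Start at $w_0=1$ and always use SAM. For $r\le1$, the first direction is $h_0=-\beta(1-r)$.

\textbf{Results.}
For any $T$, the choice $\beta=T^{1/4}$ gives $r=1$. The iterate never moves, and \eqref{eq:original} reads $\beta^2\le0$. For $T=1$ and $\beta=r=0.88$, we get $w_1=1.03$, and \eqref{eq:original} reads $\beta^2\le16(1.03^2-1)\beta^2=0.9744\beta^2$. Thus the constant $\sqrt3/2\approx0.866$ in Theorem \ref{thm:main} cannot be raised even to $0.88$.

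\subsection{With a Policy That Inspects the Mini-Batch}
\label{sec:ex-policy}

\textbf{Setup.}
Take $21$ samples with losses $\beta w^2/2+z_iw$, where $z_1=1$ and $z_i=-1/20$ for $i>1$. Then $\hL(w)=\beta w^2/2$ and $\sigma^2=1/20$. When sample $i$ is drawn, $d_t=(1+r\xi_t)(\hat g_t+z_i)$. Now $\zeta$ is random, and we write $R(\zeta)$ for the right side of \eqref{eq:original}.

\textbf{Results for AE-SAM.}
Let $T=1$, $\beta=1/2$ and $w_0=0$. With its published settings ($\delta=0.9$, $\lambda_2=1$, initial mean $0$ and initial variance $e^{-10}$), AE-SAM chooses SAM when
\[
g_0^2\ge0.1g_0^2+\sqrt{0.9e^{-10}+0.1(0.9g_0^2)^2}.
\]
This is equivalent to $0.9g_0^2\ge e^{-5}$, which holds only for sample 1. Hence $32\beta\Delta=-\bE d_0^2=-23/210$, and
\[
R(\zeta)=\frac{-5/84+9\zeta/80}{7-6\zeta}.
\]
The left side of \eqref{eq:original} is $0$. With probability $20/21$ we have $\zeta=0$ and $R(\zeta)<0$. Both $R(\bE\zeta)$ and $\bE R(\zeta)$ are negative as well.

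\textbf{Results for Large $T$.}
Let $\beta=6$ and $T\ge2304$, so that $r\le\sqrt3/2$. Use SAM exactly when sample 1 is drawn. Then $\bE\zeta=1/21$ and $\bE d_t=(1+r/21)\bE\hat g_t+r/21$. Start where $\hat g_0=-r/(21+r)$. By induction, $\bE\hat g_t=\hat g_0$ for all $t$, so
\[
\bE\hat g_t^2\ge\hat g_0^2\ge\frac{36}{484\sqrt T}>\frac{0.074}{\sqrt T}.
\]
Since $\hL(w_t)=\hat g_t^2/(2\beta)$, this also gives $\Delta\le0$. For $\zeta\le1/21$ we therefore have $R(\zeta)\le202/(2820\sqrt T)<0.072/\sqrt T$. So \eqref{eq:original} fails with positive probability, and it also fails with $\bE\zeta$ in place of $\zeta$.

\section{Conclusion}

The convergence bound for mixtures of SAM and ERM follows from a completed square and one use of convexity. The argument needs no auxiliary lemma, lowers the constants, and covers nearly the largest range of $\rho\beta$ on which the bound can hold for all $T$. It also gives every adaptive policy the guarantee of SAM. The conditions added to the printed statement are ones on which its original proof relies, and the statement is false without them.

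\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Put $a=\beta\eta$, $r=\beta\rho$, $v=\sigma^2/b$, $G_t=\bE\|\hg_t\|^2$ and $\Delta_t=\bE\hL(\vw_t)-\bE\hL(\vw_{t+1})$. Given the past, $\vg_t$ has mean $\hg_t$ and variance at most $v$, so
\begin{equation}
\bE\|\vg_t\|^2\le G_t+v,\qquad
\bE\|\hg_t-a\vg_t\|^2\le(1-a)^2G_t+a^2v.
\label{eq:moments}
\end{equation}
Smoothness of $\hL$ gives
\begin{equation}
2\beta\big(\hL(\vw_{t+1})-\hL(\vw_t)\big)
\le-2a\,\hg_t^\top\vd_t+a^2\|\vd_t\|^2
=\|\hg_t-a\vd_t\|^2-\|\hg_t\|^2.
\label{eq:square}
\end{equation}
For either update $\|\vg_t-\vd_t\|\le r\|\vg_t\|$, so convexity of $\|\cdot\|^2$ applied to \eqref{eq:split} gives
\begin{equation}
\|\hg_t-a\vd_t\|^2\le\frac{\|\hg_t-a\vg_t\|^2}{1-a}+ar^2\|\vg_t\|^2.
\label{eq:convex}
\end{equation}
Take expectations in \eqref{eq:square}, use \eqref{eq:moments}, and divide by $a$. With $\vd_t=\vg_t$ and with \eqref{eq:convex}, respectively, this yields
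\begin{align}
(2-a)\,G_t&\le\frac{2\Delta_t}{\eta}+av
&&\text{at a scheduled ERM step,}\label{eq:erm}\\
(1-r^2)\,G_t&\le\frac{2\Delta_t}{\eta}+\Big(\frac a{1-a}+r^2\Big)v
&&\text{at any step of any policy.}\label{eq:any}
\end{align}
Multiply by $4$, and use $a=\frac1{4\sqrt T}\le\frac14$, $r^2\le\frac34$ and $r^2\le\beta^2/\sqrt T$. The two lines give the cases $\xi_t=0$ and $\xi_t=1$ of
\[
(7-6\xi_t)\,G_t\le32\beta\sqrt T\,\Delta_t+\frac{(1+\xi_t/3+4\beta^2\xi_t)\,v}{\sqrt T}.
\]
Bound $G_t$ below by $\min_sG_s$ and average over $t$. Since $\sum_t\Delta_t=\Delta$, this proves (a). Using \eqref{eq:any} at every step proves (b).
\end{proof}

Inequality \eqref{eq:any} required only $0<a<1$, so averaging it also covers other parameters.

\begin{corollary}
Under Assumptions \ref{ass:smooth} and \ref{ass:var}, if $0<\eta<1/\beta$ and $0\le\rho<1/\beta$, then every policy satisfies
\[
\frac1T\sum_{t=0}^{T-1}\bE\|\nabla\hL(\vw_t)\|^2
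\le\frac1{1-\rho^2\beta^2}\left[\frac{2\Delta}{\eta T}
+\Big(\frac{\beta\eta}{1-\beta\eta}+\rho^2\beta^2\Big)\frac{\sigma^2}{b}\right].
\]
\end{corollary}

For $\sigma=0$, this agrees with the full-batch bound of \citet[Theorem 6]{adly2026}, who also observe that $\rho\beta<1$ is necessary.

\subsection{Proof of Proposition \ref{prop:adaptive}}

\begin{proof}
Keep the notation above. The condition on $T$ says that $8r^2+2a\le\frac18$. In particular $r\le\frac18$, so $(1+r)^2\le2$. Let $\bE_t$ be the expectation given the history before $\hB_t$ is drawn, and put $p_t=\bE_t\xi_t$ and $m_t=\|\hg_t\|^2+v$. We have $\bE_t\|\vg_t\|^2\le m_t$ and $\|\vd_t-\vg_t\|\le r\xi_t\|\vg_t\|$. The Cauchy--Schwarz and triangle inequalities then give
\[
\|\bE_t\vd_t-\hg_t\|^2\le r^2p_tm_t,\qquad \bE_t\|\vd_t\|^2\le2m_t.
\]
By \eqref{eq:square} and the inequality $2xy\le x^2/8+8y^2$,
\begin{align*}
\frac2\eta\big(\bE_t\hL(\vw_{t+1})-\hL(\vw_t)\big)
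&\le-2\|\hg_t\|^2+\tfrac18\|\hg_t\|^2+(8r^2p_t+2a)\,m_t\\
&\le-\tfrac74\|\hg_t\|^2+(8r^2p_t+2a)\,v.
\end{align*}
Taking expectations and multiplying by $4$ gives
\[
7G_t\le32\beta\sqrt T\,\Delta_t+\frac{(2+32\beta^2\,\bE\xi_t)\,v}{\sqrt T}.
\]
Averaging over $t$ proves the claim.
\end{proof}

\end{document}
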